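# Top-Residual Fine-Tuning: The Exact Exponent for Learning from Covering Demonstrations and Rollouts via Black-Box Supervised Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline demonstrations and policy rollouts can be scored against one target, the KL-regularized optimal policy. That target contains a per-prompt normalizer, and estimating it from the reference model can take $e^{\Omega(1/\beta)}$ samples at temperature $\beta$. We determine the cost of not knowing it when training uses only supervised fine-tuning (SFT) updates. We assume rewards in $[0,1]$, an online SFT learner with low log-loss regret against the optimal policy, and one demonstration per prompt from an unknown teacher that covers this policy with sequence-level coefficient $C$.

We propose **Top-Residual Fine-Tuning** (TRFT), which learns the optimal policy in total variation at cost

$$\exp\!\big(\sqrt{\kappa/\beta}\,\big),\qquad \kappa e^{\kappa+1}=C-1,$$

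up to polynomial factors. No black-box reduction to SFT improves this exponent, including its constant. For $C=2$, black-box reductions that train first on demonstrations and then only on selected rollouts need $e^{\Omega(1/\beta)}$ in the worst case. Finally, if learning parity with noise is hard, some instances have a polynomial-time SFT learner and no polynomial-time post-training algorithm of any kind.

## 1 Introduction

Two sources of data drive reasoning post-training. **Offline demonstrations** contain responses that the model cannot yet produce, but their generating probabilities are usually unknown. **On-policy rollouts** have known probabilities, but reach only what the model can already generate. The usual pipeline consumes these sources one after the other.

Cheng et al. (2026) argue for using them together. Their Cross-Behavior Policy Optimization (CBPO) regresses every response onto the log-probability of the KL-regularized optimum, with a normalizer estimated from reference samples. This estimate is weakest on hard prompts, where demonstrations matter most. Reference sampling takes 60% of their generation budget, yet 37% of their prompts receive at most one correct reference response. Their error bound grows with $e^{1/\beta}$ unless the number of reference samples does, and it leaves the optimization error uncontrolled.

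We ask how cheaply the two sources can be combined without this estimate, and whether combining them helps at all. Our only training primitive is an online log-loss learner. Such learners are provably efficient for autoregressive linear softmax models, for which squared regression objectives are in general nonconvex.

Suppose that the learner competes with the optimal policy, that the teacher covers this policy with coefficient $C$, and that each log-normalizer is known only to lie in an interval of length $D$. One can always take $D=1/\beta$. We prove four results.

1. TRFT learns the optimal policy at cost $e^{\sqrt{\kappa D}}$ times a polynomial, with polynomially many SFT updates (Theorem 1). For binary rewards, fixed $C$, and reference success probability at least $v$, the dependence on $v$ is $(1/v)^{o(1)}$.
2. Every black-box reduction to SFT with one demonstration per prompt pays this cost in the worst case, up to polynomial factors (Theorem 2).
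3. For $C=2$, two-stage black-box reductions need $e^{\Omega(1/\beta)}$, whereas TRFT needs $e^{0.53\sqrt{1/\beta}}$ times a polynomial (Theorem 3).
4. Under the learning parity with noise (LPN) assumption, superpolynomial cost is unavoidable even without the black-box restriction (Theorem 4).

## 2 Related Work

**Estimated normalizers.** A$^\star$-PO (Brantley et al., 2025) and CBPO (Cheng et al., 2026) estimate the normalizer from reference samples and then regress. Shu et al. (2026) use reference samples to construct weighted SFT targets. A prompt with reference success probability $v$ needs about $1/v$ such samples before any success appears. Foster et al. (2025) show that reference coverage lower-bounds runtime in a sampling-oracle model without demonstrations. For linear soft value functions, they obtain efficiency through resets and polynomial dependence on the feature dimension. Our reduction uses demonstrations and complete rollouts, and applies to any model with a no-regret SFT learner.

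**Losses that cancel the normalizer.** Within-prompt differences eliminate the normalizer (Gao et al., 2024; Tang et al., 2025). Adding an SFT term gives polynomial sample bounds under single-policy coverage (Liu et al., 2024; Cao et al., 2026). These guarantees presuppose that the resulting objectives can be optimized. Theorem 4 shows that efficient SFT does not in general supply an efficient substitute. Joshi et al. (2026) prove a related cryptographic hardness result for mixtures of reasoning traces. In our setting the algorithm can also evaluate the unnormalized target on any response.

**Selecting records by excess loss.** Mindermann et al. (2022) prioritize examples whose loss most exceeds that of a holdout model. Cheng et al. (2026) observe empirically that old rollouts with large absolute residuals are useful. Charging updates to a mistake budget goes back at least to Littlestone (1988). Golowich et al. (2026) use a halving argument of this kind at points with a large target-to-model density ratio. The difficulty here is that this ratio is observed only up to an unknown factor that changes with every prompt. Our black-box lower bounds use an uncooperative but valid learner, as do lower bounds for boosting (Freund, 1995).

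## 3 Preliminaries

Prompts $x\sim\rho$ and responses $y$ lie in finite sets $\mathcal X$ and $\mathcal Y$. A verifier returns a deterministic reward $r(x,y)\in[0,1]$. The reference policy $\pi_{\rm ref}$ is positive and can be evaluated. The maximizer of $\mathbb E_\pi r-\beta\,\mathbb E_xD_{\rm KL}(\pi\|\pi_{\rm ref})$ is

$$\pi^\star(y\mid x)=\frac{\pi_{\rm ref}(y\mid x)e^{r(x,y)/\beta}}{Z(x)},\qquad Z(x)=\mathbb E_{y\sim\pi_{\rm ref}(\cdot\mid x)}e^{r(x,y)/\beta}.$$

### 3.1 Demonstrations and Normalizer Uncertainty

A *record* is a pair $(x,y)$. A *demonstration* is an independent record with $x\sim\rho$ and $y\sim\mu(\cdot\mid x)$, supplied with its reward. The teacher $\mu$ is unknown and need not belong to any model class. It has *coverage* $C$ if

$$\pi^\star(y\mid x)\le C\mu(y\mid x)\quad\text{for all }x,y. \tag{1}$$

Let $\kappa\ge0$ solve $\kappa e^{\kappa+1}=C-1$. Since $e^\kappa-1\le\kappa e^\kappa$, we have $e^\kappa\le C$.

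We are given a function $u$ and a number $D\ge1$ with

$$u(x)-D\le\log Z(x)\le u(x). \tag{2}$$

For $\beta\le 1$, the choice $u=D=1/\beta$ requires no sampling. With binary rewards and reference success probability at least $v$ on every prompt, one can take $u=1/\beta$ and $D=\max\{1,\log(1/v)\}$.

### 3.2 SFT Learners

A *checkpoint* is a finite sequence of training records. An *SFT learner* maps each checkpoint to a policy that can be sampled and evaluated. An *update* appends one record. Write $\pi_t$ for the policy after $t-1$ updates. An *$(R,\gamma)$-learner*, with $R\ge1$, satisfies

$$\sum_{t=1}^T\log\frac{\pi^\star(y_t\mid x_t)}{\pi_t(y_t\mid x_t)}\le R+\gamma T \tag{3}$$

for every $T$ and every sequence of records. In particular, its policies are positive.

Condition (3) is our only assumption on the model. For a finite class $\Pi\ni\pi^\star$, the Bayesian mixture with a uniform prior satisfies it with $R=\max\{1,\log|\Pi|\}$ and $\gamma=0$. Section 4.4 gives an efficient example.

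## 4 Top-Residual Fine-Tuning

We first define the score shared by all responses. We then give the training schedule, its guarantee, and several special forms.

### 4.1 A Shared Residual

For a prompt $x$ and current policy $\pi$, the *residual* of a response is

$$s(y)=\log\pi_{\rm ref}(y\mid x)+\frac{r(x,y)}\beta-u(x)-\log\pi(y\mid x).$$

It equals $\Delta(y)+\log Z(x)-u(x)$, where $\Delta(y)=\log\big(\pi^\star(y\mid x)/\pi(y\mid x)\big)$. Training on a response with $\Delta>0$ spends part of the learner's regret budget. Training on one with $\Delta<0$ refunds it, which can postpone learning indefinitely. Residuals rank responses within a prompt, but they do not reveal the sign of $\Delta$.

TRFT considers a prompt with probability proportional to $e^{\lambda s(y_0)}$, capped at one, where $y_0$ is the demonstration. The unknown normalizer then contributes only a prompt weight, which ranges over a factor $e^{\lambda D}$. Relative to that weight, a demonstration refunds at most $\max_{t\ge0}te^{-\lambda t}=1/(e\lambda)$.

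If the model underestimates most of $\pi^\star$ by a factor above $e^a$, then about a $1/C$ fraction of demonstrations each spend at least $ae^{\lambda a}$. Spending and refunds balance when

$$\frac1C\,ae^{\lambda a}=\Big(1-\frac1C\Big)\frac1{e\lambda},\qquad\text{that is, when } a=\kappa/\lambda.$$

Smaller underestimates are exposed by about $e^a$ rollouts. The two costs are therefore $e^{\lambda D}$ and $e^{\kappa/\lambda}$. A cheap screening step makes these costs add rather than multiply.

### 4.2 Training Schedule

For $\epsilon,\lambda\in(0,1]$, set

$$\eta=\frac\epsilon4,\quad A=\frac1{e\lambda},\quad a=\frac\kappa\lambda+11,\quad n=\Big\lceil\frac{128CR\,e^{\lambda(D+a)}}{\eta^3}\Big\rceil,$$

$$\zeta=\frac1{n(1+A)},\quad \xi=\frac{\eta}{8(1+A)},\quad g=\Big\lceil\frac{240\log(1/\zeta)}{\eta^2}\Big\rceil,\quad G=\Big\lceil\frac{e^a\log(1/\zeta)}{\xi}\Big\rceil.$$

**Algorithm 1 (TRFT).** Repeat the following for $n$ rounds, where $\pi$ is the learner's current policy.

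1. Draw a demonstration $(x,y_0)$.
2. Continue with probability $\min\{1,e^{\lambda(s(y_0)-a)}\}$. Otherwise end the round.
3. Draw rollouts $y_1,\dots,y_g\sim\pi(\cdot\mid x)$. End the round unless $s(y_0)>\eta+\log\big(\frac1g\sum_{j=1}^g e^{s(y_j)}\big)$.
4. Draw $G$ further rollouts. Among these and $y_0$, select a response with the largest residual and update the learner on it.

Return the policy $\widehat\pi$ used in a uniformly random round.

### 4.3 Finite-Sample Guarantee

**Theorem 1 (Learning without the normalizer).** Assume (1), (2), and an $(R,\gamma)$-learner with $\gamma\le\epsilon/128$. Then TRFT satisfies

$$\mathbb E\,\mathbb E_{x\sim\rho}\,\mathrm{TV}\big(\widehat\pi(\cdot\mid x),\pi^\star(\cdot\mid x)\big)\le\epsilon.$$

It uses $n=O(C^2R\epsilon^{-3}e^{\lambda D})$ demonstrations. In expectation it uses $O(R/\epsilon)$ updates and

$$O\Big(\epsilon^{-2}\big(n+R\lambda^{-1}e^{\kappa/\lambda}\big)\log(n/\lambda)\Big)$$

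verified rollouts. For $\lambda=\min\{1,\max\{\sqrt{\kappa/D},1/D\}\}$, the total is

$$\mathrm{poly}(C,R,D,1/\epsilon)\cdot e^{\sqrt{\kappa D}}.$$

Appendix A.1 gives the proof. The expected reward of $\widehat\pi$ is thus within $\epsilon$ of that of $\pi^\star$. If the learner's policies also satisfy $\pi\le e^{B_0}\pi^\star$, then $\pi\log(\pi/\pi^\star)\le(1+B_0)(\pi-\pi^\star)_+$. The expected regularized objective gap, which equals $\beta\,\mathbb E D_{\rm KL}(\widehat\pi\|\pi^\star)$, is then at most $\beta(1+B_0)\epsilon$.

### 4.4 Special Forms of TRFT

**Corollary 1 (Autoregressive linear softmax models).** Assume (1) and (2). Let responses have $H$ tokens, and let the next-token distribution at prefix $p$ be

$$\pi_\theta(w\mid p)\propto\pi_{\rm ref}(w\mid p)e^{\langle\theta,\phi(p,w)\rangle},\qquad \|\phi\|_2\le1.$$

Suppose $\pi^\star\le e^{\epsilon/256}\pi_{\theta^\circ}$ for some $\|\theta^\circ\|_2\le B$, where $B\ge1$. Then Theorem 1 holds for online gradient descent with $R=O(B^2H^2/\epsilon)$. The numbers of demonstrations, rollouts, and updates do not depend on the feature dimension.

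**Corollary 2 (Other data regimes).** Keep the assumptions of Theorem 1 on the learner and normalizer.

- **Partial coverage.** Suppose that on each prompt, (1) fails only on a set of $\pi^\star$-probability at most $\epsilon/64$. Then Theorem 1 holds with $2C$ in place of $C$.
- **Several records per prompt.** Suppose each prompt comes with $m$ independent responses from a teacher satisfying (1), together with any other scored responses, such as negative demonstrations or historical rollouts. Let $y_0$ be the one with the largest residual. Then Theorem 1 holds with $C_m=1/(1-(1-1/C)^m)$ in place of $C$, where $n$ now counts prompts. For $m\ge C\log(2D)$, the numbers of prompts, rollouts, and updates are polynomial.

## 5 Lower Bounds

### 5.1 Black-Box Reductions

A *black-box reduction* knows $\rho,\pi_{\rm ref},\beta,C$, and $R$. About the learner, it knows only that (3) holds. It receives $n$ demonstrations and performs at most $Q$ *operations*. An operation is a rollout, a verifier call on any record, or an update of any existing checkpoint on any record.

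The reduction sees the complete policy at every checkpoint. It has unlimited computation and may output any policy. It can therefore filter, repeat, and replay records, and it can restart or branch training.

### 5.2 Optimality of the Exponent

**Theorem 2 (Matching lower bound).** Let $C>1$, $D=1/\beta$, and $0<\lambda\le\sqrt{\kappa/D}$. Consider a black-box reduction with

$$1\le n\le10^{-5}C^{-6}e^{\lambda D},\qquad 1\le Q\le10^{-5}D^{-1}e^{\kappa/\lambda}.$$

There is an instance with binary rewards, coverage $C$, and a $(D^3,0)$-learner on which $\pi^\star$ has expected reward at least $0.99$ and the reduction's output has expected reward at most $0.1$.

Stopping TRFT at $1/\epsilon$ times its expected-cost bound adds at most $\epsilon$ to its error. Hence, for constant accuracy and $R=\beta^{-3}$, the optimal worst-case value of $n+Q$ is $e^{\sqrt{\kappa/\beta}}$ up to factors polynomial in $C$ and $1/\beta$. Varying $\lambda$ shows that, up to such factors in $n$ and $Q$, the tradeoff in the range $n\le Q$ is

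$$\log n\cdot\log Q=\kappa/\beta.$$

### 5.3 Unified versus Two-Stage Training

Call a black-box reduction *two-stage* if it has the following form. The first stage makes no verifier calls, trains only on the reward-labeled demonstrations, and selects a checkpoint. The second stage continues from that checkpoint and may call the verifier freely. It trains only on rollouts drawn in that stage from $\pi_{\rm ref}$, the selected checkpoint, or its descendants.

The stages may share prompts and use arbitrary selection rules. This class includes SFT followed by iterated rejection-sampling fine-tuning of the same run.

**Theorem 3 (Cost of separating the stages).** Let $C=2$ and $D=1/\beta$. Consider a two-stage reduction with $1\le n+Q\le e^{D/31}/200$. There is an instance with binary rewards, coverage $2$, and a $(D^3,0)$-learner on which $\pi^\star$ has expected reward at least $0.99$ and the reduction's output has expected reward at most $0.6$.

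TRFT also uses a single training run and trains only on demonstrations and rollouts. It escapes this bound because it examines rollouts on a prompt before deciding whether to train on that prompt's demonstration.

### 5.4 Beyond Black-Box Reductions

We use the decisional LPN assumption with polynomially small noise (Blum et al., 1993; Alekhnovich, 2003).

**LPN assumption.** There is a constant $c_0\in(0,1)$ with the following property. Let $z\in\mathbb F_2^k$ be uniform, and consider independent samples $(b,\langle b,z\rangle+e)$ with uniform $b$ and $e\sim\mathrm{Ber}(k^{-c_0})$. No probabilistic polynomial-time algorithm distinguishes these from uniform samples with non-negligible advantage.

**Theorem 4 (Efficient SFT does not imply efficient post-training).** Under the LPN assumption, there are distributions over instances, indexed by $k$, with the following properties.

1. Rewards are binary, $C=2$, and $\pi_{\rm ref}$ is an explicit product distribution. Prompt length, response length, and $1/\beta$ are polynomial in $k$. The expected reward of $\pi^\star$ is negligibly close to $1$.
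2. One explicit polynomial-time algorithm is an $(R,\gamma)$-learner for every instance, with polynomial $R$ and negligible $\gamma$.
3. Every polynomial-time algorithm that uses demonstrations and the verifier, and outputs a polynomial-time sampler, obtains negligible expected reward.

Here the verifier returns zero on strings that are not prompts. The theorem places no restriction on the training loss or on the use of negative gradients.

## 6 Conclusion

Under teacher coverage and a no-regret SFT learner, the normalizer of the shared target does not have to be estimated from the reference policy. Demonstrations correct large underestimates of the optimal policy, and rollouts correct moderate ones. With one demonstration per prompt, balancing the two gives the optimal black-box cost $e^{\sqrt{\kappa/\beta}}$ up to polynomial factors. Splitting the sources into two stages can raise this cost to $e^{\Omega(1/\beta)}$.

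## 7 Limitations

Sequence-level coverage is a strong condition for long responses. Condition (3) is not known for general transformers, and we do not treat noisy rewards. Theorems 2 and 3 concern supervised updates on whole responses, so they do not cover token masks or policy gradients. Theorem 4 covers those methods, but it uses a constructed model class and gives only a superpolynomial bound. All lower bounds are worst-case and do not predict benchmark rankings, on which two-stage training can be strong (Limozin et al., 2026). We have not optimized polynomial factors or absolute constants.

## Appendix A: Theoretical Analysis

We use two forms of Hoeffding's (1963) inequality. If $X$ lies in an interval of length $\ell$, then $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2\ell^2/8}$. An average of $g$ independent such variables deviates from its mean by at least $d$ in a given direction with probability at most $e^{-2gd^2/\ell^2}$.

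### A.1 Analysis of TRFT

**Setting and notation.** Condition on the history and the current prompt, and suppress $x$. Put $p=1/C$ and $\Delta_0=\Delta(y_0)$. We use coverage only through the following consequence of (1), valid for every real $v$:

$$\pi^\star(\Delta>v)\ge\eta/8\quad\Longrightarrow\quad\Pr(\Delta_0>v)\ge p\,\pi^\star(\Delta>v). \tag{A.1}$$

Let $W=e^{\lambda(\log Z-u-a)}$. By (2),

$$e^{-\lambda(D+a)}\le W\le e^{-\lambda a}.$$

The probability of continuing in Step 2 is $\omega=\min\{1,We^{\lambda\Delta_0}\}$.

For the analysis, draw both rollout batches in every round, independently of each other and of $y_0$. Define $V=g^{-1}\sum_{j=1}^ge^{\Delta(y_j)}$, so that $\mathbb EV=1$. Step 3 is passed on the event $\mathcal P=\{\Delta_0>\eta+\log V\}$. Let $\Gamma$ be the largest value of $\Delta$ over $y_0$ and the second batch. Let $I$ indicate that an update occurs.

**Lemma 1 (Updates spend regret).** For every prompt and positive current policy,

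$$\mathbb E[I(\Gamma-\eta/16)]\ge-(1+A)\zeta.$$

**Proof.** The left side equals $\mathbb EX$, where $X=\omega\mathbf 1_{\mathcal P}(\Gamma-\eta/16)$. We have $\Gamma\ge\Delta_0$, $\omega\le\min\{1,e^{\lambda\Delta_0}\}$, and $te^{-\lambda t}\le A$. Hence $X\ge-(1+A)$ always.

A subset of $\{\Delta\le a\}$ with $\pi^\star$-mass at least $\xi$ has $\pi$-mass at least $\xi e^{-a}$. The second batch therefore hits any fixed such set with probability at least $1-\zeta$.

*Case 1: $\pi^\star(\Delta>1)\le\eta/4$.* Under $\pi$, the variable $e^\Delta\mathbf 1\{\Delta\le1\}$ lies in $[0,e]$ and has mean at least $1-\eta/4$. Since $e^{-\eta/2}\le1-3\eta/8$,

$$\Pr(V<e^{-\eta/2})\le e^{-g\eta^2/(32e^2)}\le\zeta.$$

Outside this event, $\mathcal P$ implies $\Gamma>\eta/2$, so $X\ge0$.

*Case 2: $\pi^\star(1<\Delta\le a)\ge\eta/8$.* With probability at least $1-\zeta$, the second batch hits this set. Then $\Gamma>1$ and $X\ge0$.

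*Case 3: neither condition holds.* Then $\delta:=\pi^\star(\Delta>a)>\eta/8$, and (A.1) gives $\Pr(\Delta_0>a)\ge p\delta$.

When $\Delta_0>a$, we have $\omega\ge We^{\lambda a}$ and $\Gamma-\eta/16\ge a-1$. Moreover, $\mathcal P$ holds if $V\le e^{a-1}$, which has probability at least $1-e^{1-a}$ by Markov's inequality. Since $(a-1)(1-e^{1-a})\ge a-2$,

$$\mathbb E[X;\Delta_0>a]\ge W\delta\,pe^{\lambda a}(a-2).$$

The definition of $\kappa$ gives $p\kappa e^\kappa=(1-p)/e$, and hence $pe^\kappa(1+\kappa)\ge1/e$. Therefore

$$pe^{\lambda a}(a-2)\ge pe^\kappa(1+9\lambda)(\kappa/\lambda+9)\ge(1-p)A+9/e.$$

As $9/e>3$, we obtain

$$\mathbb E[X;\Delta_0>a]\ge W\delta\,[(1-p)A+3]. \tag{A.2}$$

It remains to bound the contribution of $\Delta_0\le a$. Set

$$\delta'=\min\{1,\delta+\xi\},\qquad t=-\log(1-\delta')\in(0,\infty],\qquad q=\min\{A,t\}.$$

If $t<\infty$, then $\pi^\star(\Delta<-t)\le e^{-t}=1-\delta-\xi$, so $\pi^\star(-t\le\Delta\le a)\ge\xi$. Thus $\Gamma\ge-t$ with probability at least $1-\zeta$. This is also true when $t=\infty$.

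On the event $\Gamma\ge -t$, we claim that $X\ge-W(q+\eta/8)$. This is immediate if $\Delta_0\ge\eta/16$. Otherwise $\omega\le2W$, so $\omega\eta/16\le W\eta/8$. If in addition $\Gamma<0$, then

$$\omega|\Gamma|\le W|\Gamma|e^{-\lambda|\Gamma|}\le Wq.$$

This proves the claim. Since $\eta/8\le\delta$, it follows that

$$\mathbb E[X;\Delta_0\le a]\ge-W[(1-p\delta)q+\delta]-(1+A)\zeta. \tag{A.3}$$

We bound $q$ in two ways, using $\xi(1+A)\le\delta$. First, $\delta'\ge1-e^{-q}\ge q/(1+q)\ge q/(1+A)$, so

$$q\le(\delta+\xi)(1+A)\le\delta(A+2).$$

Second, $(1-\delta')q\le qe^{-q}\le1-e^{-q}\le\delta'$, so

$$(1-\delta)q\le\delta'+\xi A\le2\delta.$$

Together these give

$$(1-p\delta)q=(1-p)q+p(1-\delta)q\le\delta[(1-p)A+2].$$

Substitute this into (A.3) and add (A.2). ∎

**Lemma 2 (Errors trigger updates).** For every prompt and positive current policy,

$$\mathbb EI\ge\frac{\eta}{2C}e^{-\lambda(D+a)}\big(\mathrm{TV}(\pi,\pi^\star)-3\eta\big).$$

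**Proof.** We may assume $\mathrm{TV}(\pi,\pi^\star)>3\eta$. We have

$$\mathrm{TV}(\pi,\pi^\star)=\mathbb E_{\pi^\star}(1-e^{-\Delta})_+\le2\eta+\pi^\star(\Delta>2\eta).$$

Thus (A.1) applies and gives $\Pr(\Delta_0>2\eta)\ge p(\mathrm{TV}(\pi,\pi^\star)-2\eta)$. When $\Delta_0>2\eta$, we have $\omega\ge W$, and $\mathcal P$ holds if $V\le e^\eta$. The latter event is independent of $y_0$ and has probability at least $1-e^{-\eta}\ge\eta/2$. ∎

**Proof of Theorem 1.** Index rounds by $i$, and let $T=\sum_iI_i$ be the number of updates. Lemma 1 and (3) give

$$\frac\eta{16}\mathbb ET-1\le\mathbb E\sum_iI_i\Gamma_i\le R+\frac\eta{32}\mathbb ET.$$

Hence $\mathbb ET\le64R/\eta$. Summing Lemma 2 over the rounds yields

$$\mathbb E\,\mathbb E_x\mathrm{TV}(\widehat\pi,\pi^\star)\le3\eta+\frac{2Ce^{\lambda(D+a)}}{\eta n}\mathbb ET\le4\eta=\epsilon.$$

The expected number of rollouts is at most $ng+G\,\mathbb ET$. The stated counts follow from $e^{\lambda a}\le e^{11}C$ and $e^a=e^{11}e^{\kappa/\lambda}$.

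For the final claim, both exponentials equal $e^{\sqrt{\kappa D}}$ when $\lambda=\sqrt{\kappa/D}$. If this value is below $1/D$, then at $\lambda=1/D$ both are at most $e$. If it exceeds $1$, then at $\lambda=1$ both are at most $e^\kappa\le C$. ∎

**Proof of Corollary 1.** The loss $-\log\pi_\theta(y\mid x)$ is convex in $\theta$, with gradient norm at most $2H$. For such losses, online gradient descent from zero with step size $h$ has regret at most $B^2/(2h)+2hH^2T$ against $\theta^\circ$ (Zinkevich, 2003). Choose $h=\epsilon/(512H^2)$ and add the approximation error $\epsilon T/256$. This gives (3) with $R=256B^2H^2/\epsilon$ and $\gamma=\epsilon/128$. ∎

**Proof of Corollary 2.** It suffices to check (A.1). Under partial coverage, a set of $\pi^\star$-mass $q\ge\epsilon/32$ has $\mu$-mass at least $(q-\epsilon/64)/C\ge q/(2C)$.

With $m$ teacher responses, put $q=\pi^\star(\Delta>v)$. Concavity in $q$ gives

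$$\Pr(\Delta_0>v)\ge1-(1-q/C)^m\ge q/C_m.$$

Extra responses can only increase $\Delta_0$. If $m\ge C\log(2D)$, then $C_m-1\le1/D$, so the corresponding $\kappa$ is at most $1/D$. ∎

### A.2 A Learner That Delays Generalization

**Setting and notation.** Let $\alpha=\log|\mathcal Y|\ge1$. Let $\sigma_y$ be the distribution that returns $y$ with probability $1-e^{-\alpha}$ and a uniform response otherwise. Fix an initial distribution $\nu$ that is either uniform or some $\sigma_y$.

The *memorizer* predicts $\nu$ on a prompt on which it has never been trained. On any other prompt it predicts $\sigma_y$, where $y$ is the latest response trained there. It does not depend on the reward.

The *cost* of a record is its summand in (3) for the memorizer. Every record costs at most $2\alpha+\log\pi^\star(y\mid x)$. A record that repeats the latest response on its prompt costs at most $-\log(1-e^{-\alpha})\le2e^{-\alpha}$.

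**Lemma 3 (Cost on one prompt).** Fix a checkpoint, a prompt $x$, and a response $\bar y$. Suppose the checkpoint has $T_x$ records on $x$, of which $b$ have responses other than $\bar y$. Suppose each of these $b$ responses has $\pi^\star$-probability at most $e^{-\ell'}$. Then the total cost on $x$ is at most

$$2e^{-\alpha}T_x+b(4\alpha-\ell')+\mathbf 1\{\text{the first response on }x\text{ is }\bar y\}\log\frac{\pi^\star(\bar y\mid x)}{\nu(\bar y)}.$$

**Proof.** Each response other than $\bar y$ costs at most $2\alpha-\ell'$. If the next response on $x$ is $\bar y$, charge its cost, at most $2\alpha$, to this preceding response. Every remaining occurrence of $\bar y$ is either first on $x$ or a repetition. ∎

For $\ell\ge\max\{\alpha,6\}$, set $R_0=2+\alpha\ell^2/8$. The *lazy learner* follows the memorizer until the total cost of some prefix of the checkpoint exceeds $R_0$. From then on it returns $\pi^\star$.

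**Lemma 4 (Validity and threshold crossing).** The lazy learner is an $(\ell^3,0)$-learner. Moreover, let $X_1,\dots,X_j$ be independent, each with mean at most $-1$ and values in an interval of length $\ell$. Then

$$\Pr\Big(2+\sum_iX_i>R_0\Big)\le e^{-\alpha}.$$

**Proof.** The regret is at most $R_0+2\alpha\le\ell^3$, because summands after the switch vanish. Hoeffding's inequality gives $\mathbb Ee^{8X_i/\ell^2}\le1$. Apply Markov's inequality to the product of these variables. ∎

### A.3 Proof of Theorem 2

**Construction.** Set

$$\ell=\frac{\kappa+1}\lambda,\qquad L=\lfloor D/\ell\rfloor-4,\qquad M=\Big\lfloor\frac{e^{\kappa/\lambda-1}}{L+1}\Big\rfloor.$$

The hypotheses imply $\ell\ge\kappa/\lambda\ge\lambda D\ge6(\kappa+1)$. Hence $D\ge6\ell$, $L\ge2$, and $L+1\le D$. The bound on $Q$ then gives $M\ge100Q$.

Let $\rho$ be uniform on $100n^2$ prompts, and let $\mathcal Y=\{0,\dots,L\}\times[M]$. Thus $\alpha\le\kappa/\lambda-1\le\ell$. Call the first coordinate of a response its *level*, and set $\pi_{\rm ref}(h,j)\propto e^{\ell h}$.

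Independently for each prompt, draw $h^\star\in\{1,\dots,L\}$ with probability proportional to $e^{-(\kappa+1)h^\star}$. Draw $j^+,j^-$ independently and uniformly from $[M]$. Exactly two responses are correct:

$$y^+=(h^\star,j^+),\qquad y^-=(h^\star-1,j^-).$$

The teacher draws from $\pi^\star$ with probability $1/C$ and returns $y^-$ otherwise, so (1) holds. Use the lazy learner with uniform $\nu$. It is a $(D^3,0)$-learner by Lemma 4.

Since $\pi_{\rm ref}(y^+)\ge e^{\ell(1-L)-\alpha}$, we have $Z\ge e^{D-\ell L}\ge e^{4\ell}$. Incorrect responses therefore have total $\pi^\star$-mass at most $e^{-4\ell}$, and $\pi^\star$ has reward at least $0.99$. Also $\pi^\star(y^-)\le e^{-\ell}$.

**Posterior given the demonstrations.** Call the demonstrations *regular* if their prompts are distinct, their responses are correct, and no response has level $L$. Regularity fails with probability at most

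$$0.005+ne^{-4\ell}+ne^{-(\kappa+1)(L-1)}\le0.005+10^{-5}+10^{-5}e^6<0.01.$$

Here we used $L-1\ge D/\ell-6$ and $e^\kappa\le C$.

Condition on a regular list of demonstrations and on the reduction's random seed. The hidden variables remain independent across prompts. Let $J_i$ indicate that demonstration $i$ is the response $y^-$ of its prompt.

At level zero, $J_i=1$. At any other level below $L$, the posterior odds of $J_i=1$ are at least

$$e^{-(\kappa+1)}\frac{1-1/C}{1/C}=\kappa.$$

Consequently,

$$\mathbb E[\alpha-\ell J_i]\le\alpha-\frac{\ell\kappa}{1+\kappa}\le-1. \tag{A.4}$$

The teacher's probabilities of $y^+$ and $y^-$ depend only on $h^\star$. Thus the second coordinate of every undemonstrated correct response remains uniform given its level. Any fixed record other than a demonstration is therefore correct with probability at most $1/M$.

**Coupling.** Consider an ideal run in which the learner is the memorizer and the verifier accepts exactly the demonstrations. Under our conditioning, its operations and output are fixed. With probability at least $1-Q/M\ge0.99$, no record that it verifies or trains on is both correct and undemonstrated.

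On this event, apply Lemma 3 with $\ell'=4\alpha$. Take $\bar y$ to be the demonstrated response where there is one, and $y^+$ otherwise. The total cost of any checkpoint is at most

$$2+\sum_{i\in S}(\alpha-\ell J_i),$$

where $S$ is the fixed set of demonstrations that are the first record on their prompt in that checkpoint. There are at most $Q$ nonempty checkpoints, and each prefix of a checkpoint is itself a checkpoint. By (A.4) and Lemma 4, the probability that any of these bounds exceeds $R_0$ is at most $Qe^{-\alpha}\le0.01$.

Outside these exceptional events, the real and ideal runs coincide. The ideal output has expected reward at most $n/|\mathcal X|+1/M\le0.02$. The real output thus has expected reward at most $0.05$ on average over instances. Some instance therefore satisfies the theorem. ∎

### A.4 Proof of Theorem 3

**Construction.** Let $\mathcal Y=\{0,1,\dots,M\}$ have $\lfloor e^{D/31}\rfloor$ elements, and set $\ell=15\alpha$. Then $e^\alpha\ge100(n+Q)$ and $D\ge2\ell+\alpha$. Let $\rho$ be uniform on $100(n+Q)^2$ prompts. The reference assigns probability $e^{-\ell-\alpha}$ to each nonzero response. Response $0$ receives the remainder, which is at least $1/2$.

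Independently for each prompt, draw a uniform *key* $f(x)\in[M]$ and a fair bit $J_x$. The key is correct. Response $0$ is correct exactly when $J_x=1$. All other responses are incorrect. The teacher is the equal mixture of $\pi^\star$ and the point mass at the key, so it has coverage $2$. Use the lazy learner with $\nu=\sigma_0$.

Since $Z\ge e^{D-\ell-\alpha}\ge e^\ell$, incorrect responses have total $\pi^\star$-mass at most $e^{-\ell}$. When $J_x=1$, the key also has probability at most $\pi_{\rm ref}(f(x))/\pi_{\rm ref}(0)\le e^{-\ell}$.

Apply Lemma 3 with $\ell'=\ell$, taking $\bar y=0$ when $J_x=1$ and $\bar y=f(x)$ otherwise. The first-record term is at most $2e^{-\alpha}$ in the former case and $2\alpha$ in the latter. Every checkpoint with at most $Q$ records therefore has total cost at most

$$2+\sum_{x\in S}(4\alpha-\ell J_x), \tag{A.5}$$

where $S$ is the set of prompts whose key occurs in the checkpoint.

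**First stage.** Consider an ideal run with the true verifier and the memorizer. Except with probability $0.005+ne^{-\ell}\le0.02$, the demonstrations are correct and have distinct prompts. Condition on such demonstrations and on the first-stage randomness. All first-stage checkpoints are then fixed.

The teacher returns the key with probability at least $1/2$ when $J_x=1$, and at most $1$ when $J_x=0$. For prompts with a demonstrated key, the bits $J_x$ are thus independent with means at least $1/3$. Each summand in (A.5) has mean at most $-\alpha\le-1$. By Lemma 4, (A.5) is at most $R_0$ for all first-stage checkpoints, except with probability $Qe^{-\alpha}\le0.01$.

**Second stage.** Let $S_0$ be the set $S$ of the selected checkpoint. Until some rollout equals the key of a prompt outside $S_0$, every descendant checkpoint has $S=S_0$. Until then, each rollout produces such a key with probability at most $e^{-2\alpha}$. Except with probability $0.01$, this never happens. The bound (A.5) then stays at most $R_0$, and the real and ideal runs coincide.

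The ideal run reveals information about at most $n+Q$ prompts. On each remaining prompt, every response is correct with conditional probability at most $1/2$. Its expected reward is therefore at most $0.51$. Adding the exceptional probabilities bounds the real expected reward by $0.55$ on average over instances. ∎

### A.5 Proof of Theorem 4

Notation in this subsection is local, and $k$ is sufficiently large. Vector arithmetic is over $\mathbb F_2$, and $|v|$ denotes Hamming weight.

**Construction.** Set

$$N=\lfloor k^{c_0/2}/2\rfloor,\qquad\tau=N^{-1/4},\qquad\ell=3N(k+1),\qquad1/\beta=\ell(N+2).$$

A response is a pair $(v,w)\in\mathbb F_2^N\times\mathbb F_2^N$, and we call $w$ its *tag*. Let $\pi_{\rm ref}(v,w)\propto e^{\ell|v|}$.

Let $H$ and $J$ be independent, with $\Pr(H=h)=2^{-h-1}$ for $h\ge0$ and $J\sim\mathrm{Bin}(N^2,k^{-c_0})$. Since $\mathbb EJ\le1/4$, every integer $K\ge0$ satisfies

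$$p_K:=\Pr(J=0\mid H+J=K)\ge\frac{\Pr(J=0)}{\mathbb E2^J}\ge\frac34e^{-1/4}>\frac12.$$

Draw a uniform secret $z\in\mathbb F_2^k$. Independently for each $i\in[2^k]$, draw:

- uniform matrices $B,B'\in\mathbb F_2^{N\times k}$ and a uniform tag $w$;
- a walk $v_0=0,v_1,\dots$ with independent $\mathrm{Ber}(\tau)^N$ increments;
- an integer $K$ distributed as $H+J$;
- if $K\ge1$, an integer $H^-$ from the law of $H$ given $H+J=K$ and $J\ge1$.

Define

$$x=(i,B,B',Bz+v_K),\qquad y^+=(v_K,B'z),\qquad y^-=(v_{H^-},w),$$

omitting $y^-$ when $K=0$. The distribution $\rho$ is uniform on these prompts. The verifier accepts $y^+$. It also accepts $y^-$ if $|v_{H^-}|<|v_K|$, and it accepts nothing else. The teacher draws from $\pi^\star$ with probability $p_K$ and returns $y^-$ otherwise. Thus it has coverage $2$.

Every reference probability is at least $4^{-N}e^{-\ell N}$, so $Z\ge e^\ell$. Each response other than $y^+$ therefore has $\pi^\star$-probability at most $e^{-\ell}$, and $\pi^\star(y^+)\ge1-2e^{-\ell}$. This proves the first property.

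**An efficient learner.** A record with prompt $(i,B,B',c)$ and response $(v,w)$ asserts the equations $Bz=c+v$ and $B'z=w$. The learner maintains a consistent linear system, initially empty. If the system determines $Bz$ and $B'z$, it predicts $\sigma_y$ for the resulting response $y$. Otherwise it predicts uniformly. After each record it adds the asserted equations. If they make the system inconsistent, it empties the system and ends the current *epoch*.

A step whose response equals the determined one has log loss at most $2\cdot4^{-N}$. Every other step has log loss at most $3N$, and either increases the rank or ends the epoch. These other steps contribute at most $3N(k+1)=\ell$ per epoch.

The true secret satisfies the equations asserted by every $y^+$. Each completed epoch therefore contains some other response, on which $\pi^\star$ has log loss at least $\ell$. Summing over epochs proves (3) with $R=\ell$ and $\gamma=2\cdot4^{-N}$. The learner runs in polynomial time by Gaussian elimination.

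**Simulating demonstrations.** Except with negligible probability, $K\le N^{1/8}$. In this range, consecutive values of $\mathbb E|v_h|/N$ differ by $\tau(1-2\tau)^h\ge\tau/2$. Hoeffding's inequality then gives $|v_0|<\dots<|v_K|$ except with negligible probability.

Up to negligible statistical distance, polynomially many demonstrations are consequently correct and are generated independently as follows. Draw $H$ and $J$, and use a fresh prompt with $K=H+J$. The response has first component $v_H$. Its tag is $B'z$ if $J=0$, and is independent and uniform otherwise.

To simulate this, take $N^2$ LPN samples $(F,Fz+e)$. Draw $U\in\mathbb F_2^{2N\times N^2}$ with independent entries, $\mathrm{Ber}(\tau)$ in its first $N$ rows and uniform in the rest. Each nonzero combination of its rows vanishes with probability at most $(1-\tau)^{N^2}$. Thus $U$ has full row rank except with negligible probability $4^N(1-\tau)^{N^2}$. Given full rank, $UF$ is uniform and independent of $(U,e,z)$.

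Split $UF$ into blocks $B,B'$, and split $U(Fz+e)$ into blocks $b,b'$. With $J=|e|$, the vector $b-Bz$ is a sum of $J$ walk increments. The vector $b'-B'z$ is zero when $J=0$, and is independent and uniform otherwise. Independently draw $i$, $H$, and $v_H$. Output the prompt $(i,B,B',b+v_H)$ and the response $(v_H,b')$. This has the required law up to negligible statistical distance.

**Reduction to LPN.** Suppose an algorithm obtains non-negligible reward. Append a final step that draws a test prompt, samples a response from the output policy, and verifies it. The test prompt is simulated as above with its response hidden.

With non-negligible probability, the extended algorithm verifies a correct record that it has not been shown. Until the first such query, the verifier agrees with the one that accepts only the shown demonstrations. Such a query therefore also occurs with non-negligible probability when we use this simpler verifier.

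In that run, querying a valid prompt before it is drawn requires guessing its matrix $B$. Querying an unshown $y^-$ requires guessing an independent uniform tag. Both events have negligible probability. Hence, with non-negligible probability, some query has tag $B'z$ on the test prompt or on a demonstrated prompt with $J\ge1$.

The distinguisher chooses one of the polynomially many simulated prompts uniformly in advance. It replaces that prompt's $B'$ by the coefficient vectors of $N$ fresh LPN samples and withholds their labels. If the prompt is demonstrated, it also replaces the demonstrated tag by a uniform one. It accepts if some query on that prompt has a tag within Hamming distance $N/4$ of the withheld labels.

For LPN samples, these replacements preserve the law of the run, up to negligible error, when the chosen prompt is the test prompt or has $J\ge1$. The withheld labels are within distance $N/4$ of $B'z$ except with negligible probability. The distinguisher thus accepts with non-negligible probability.

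For uniform samples, the withheld labels are independent of the run. The acceptance probability is then at most $\mathrm{poly}(k)e^{-N/8}$, which is negligible. This contradicts the LPN assumption. ∎
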